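\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Nearly Optimal Coordination for Uniform Smith Ratios\\ via Truncated Vector Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coordination mechanisms for scheduling and congestion games under the sum of weighted completion times objective, when processing times are proportional to weights on every resource (uniform Smith ratios). For this class, Kashaev (2025) proved that the \emph{Rand} policy has coordination ratio at most $2$. We give a randomized policy, without preemption or idle time, whose coordination ratio on the same class is at most $1.69$, even for coarse-correlated equilibria.

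This is within $0.007$ of the best possible for policies of its kind: every policy that orders the jobs randomly, using only the ratios of their weights, has coordination ratio at least $(5+\sqrt3)/4>1.683$. For congestion games, we also show that no strongly local policy common to all resources can beat $2-1/\sqrt7\approx1.622$, even with job identities, preemption and delays. This last constant is the exact optimum when Smith ratios are uniform and all weights are equal. Our upper bounds do not cover arbitrary Smith ratios.
\end{abstract}

\section{Introduction}
When jobs choose their own machines, a system designer still controls how each machine serves the jobs that come to it. A \emph{coordination mechanism} \cite{CKN} is a choice of such local policies. Its \emph{coordination ratio}, a variant of the price of anarchy \cite{KP}, compares the worst equilibrium with the best centralized schedule.

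For the problem $R||\sum w_jC_j$, Cole, Correa, Gkatzelis, Mirrokni and Olver \cite{CCGMO} bounded this ratio by $4$ for \emph{Smith's Rule}, by $(3+\sqrt5)/2$ for \emph{Proportional Sharing}, and by $32/15$ for the randomized policy \emph{Rand}. They also proved a lower bound of $5/3$ for \emph{Rand}. Kashaev \cite{Kas} extended the three upper bounds to congestion games, in which a player chooses a set of resources, by fitting vectors to the dual of a semidefinite program.

Kashaev also lowered the bound for \emph{Rand} from $32/15$ to $2$ for \emph{uniform Smith ratios}. Here every resource $e$ has a number $\delta_e$ such that $p_{ej}\in\{\delta_ew_j,\infty\}$ for each player $j$. This describes machines of different speeds with arbitrary eligibility constraints, where the importance of a job is its size. We ask how far below $2$ any policy can go on this class, and answer the question up to a small additive error.

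\subsection*{Our contributions}
Our main result is a policy called \emph{Capped}. In congestion games with uniform Smith ratios and arbitrary weights, its coordination ratio is at most $1.69$ (Theorem~\ref{thm:main}). The instances, the benchmark and the equilibrium notions are those of the bound of $2$ in \cite{Kas}. Like \emph{Rand} on these instances, the policy runs the jobs back to back in a random order that depends only on the ratios of their weights. A new policy is necessary, since $2$ is tight for \emph{Rand} (Section~\ref{sec:tree}).

We then prove lower bounds that apply to whole classes of policies. Every random-order policy that depends only on weight ratios has coordination ratio at least $(5+\sqrt3)/4$, already in scheduling games (Theorem~\ref{thm:tree}). In congestion games, every strongly local policy common to all resources has ratio at least $2-1/\sqrt7$, and at least $5/3$ if it is a random-order policy (Theorem~\ref{thm:all}). A simple policy with one delay attains $2-1/\sqrt7$ when Smith ratios are uniform and weights are equal (Theorem~\ref{thm:equal}). The best coordination ratio in congestion games with uniform Smith ratios is thus located as follows.

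\begin{center}
\begin{tabular}{llcc}
\hline
Policies & Weights & Lower bound & Upper bound\\
\hline
random order, weight ratios only & arbitrary & $(5+\sqrt3)/4\approx1.683$ & $1.69$\\
random order & arbitrary & $5/3\approx1.667$ & $1.69$\\
all strongly local & arbitrary & $2-1/\sqrt7\approx1.622$ & $1.69$\\
all strongly local & equal & $2-1/\sqrt7$ & $2-1/\sqrt7$\\
\hline
\end{tabular}
\end{center}

The lower bounds carry over to arbitrary Smith ratios, but we do not improve the upper bound of $32/15$ for that setting. We also do not claim that \emph{Capped} always has a pure equilibrium, as \emph{Rand} does. Its guarantee covers mixed equilibria, which always exist.

\subsection*{Further related work}
Approximation algorithms for uniform Smith ratios were studied by Kalaitzis, Svensson and Tarnawski \cite{KST}. Deliberate delays are used in \cite{CCGMO,ACH} to charge jobs for the waiting they cause.

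With uniform Smith ratios, all orders on a resource have the same total cost, so a random-order policy is a cost-sharing rule. The design of cost-sharing rules with small price of anarchy is studied in \cite{GKR,CPM}, and the rules that guarantee pure equilibria are characterized in \cite{GMW}. In our setting the shares must also be realized by a schedule. The realizable shares are described by the polyhedra of Shapley \cite{Sha} and Queyranne \cite{Que}.

Our upper bounds can be read as smoothness arguments in the sense of Roughgarden \cite{Rou}. The layered instances of Section~\ref{sec:tree} follow the approach of \cite{CFKKM,BGR}. Section~\ref{sec:all} uses linear programming duality to produce bad instances, as in \cite{NR,CPM}.

\section{Preliminaries}
\paragraph{Congestion model.} There are finite sets $N$ of players (or jobs) and $E$ of resources. Player $j$ has a weight $w_j>0$ and a strategy set $\mathcal S_j\subseteq2^E$. Resource $e$ has a Smith ratio $\delta_e>0$, and $j$ needs time $\delta_ew_j$ on it. Infinite processing times are expressed through the strategy sets. In a profile $s$, let $N_e(s)$ be the set of users of $e$, and let $C_j(s)$ be the sum of the expected completion times of $j$ on the resources of $s_j$. The social cost is $C(s)=\sum_jw_jC_j(s)$. In a \emph{scheduling game}, every strategy is a single resource.

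\paragraph{The cost of a resource.} For a set $S$ of players, or a multiset of weights, define
\[
L(S)=\sum_{j\in S}w_j,\qquad Q(S)=\sum_{j\in S}w_j^2,\qquad K(S)=\frac{L(S)^2+Q(S)}2 .
\]
Running $S$ back to back on $e$ has total weighted completion time $\delta_eK(S)$ in every order, and no schedule is cheaper \cite{Smi}. The optimal cost is therefore $\OPT=\min_s\sum_e\delta_eK(N_e(s))$. We write $S-j$ and $S+j$ for removing and adding a player. The function $K$ is increasing under inclusion, and
\begin{equation}\label{eq:remove}
K(S-j)=K(S)-w_jL(S)\qquad\forall j\in S.
\end{equation}

\paragraph{Policies.} A \emph{strongly local} policy schedules the users of a resource knowing only their identities, their weights and their processing times on that resource. It may randomize, preempt and idle, with finite expected completion times. Throughout, all resources use the same policy. A \emph{random-order} policy is a strongly local policy that runs the users back to back in a possibly random order. We call it \emph{regular} if the distribution of the order depends only on the ratios of the weights. That is, it does not depend on $\delta_e$, on the names of the players, or on the unit of weight. In our model \emph{Rand} picks a uniformly random order, so it is regular.

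\paragraph{Equilibria and coordination ratio.} A distribution $\sigma$ over profiles is a \emph{coarse-correlated equilibrium} if
\begin{equation}\label{eq:cce}
\E_{s\sim\sigma}[C_j(s)]\le\E_{s\sim\sigma}[C_j(s_{-j},i)]\qquad\forall j\in N,\ i\in\mathcal S_j .
\end{equation}
Pure and mixed Nash equilibria are special cases. The coordination ratio of a policy is the supremum of $\E_{s\sim\sigma}[C(s)]/\OPT$ over all instances and all such $\sigma$. All our lower bounds use pure equilibria.

\paragraph{Outline of the paper.} Section~\ref{sec:sdp} recalls the relaxation and derives from it the caps that define our policy. Section~\ref{sec:capped} shows that the caps can be met and proves the bound of $1.69$. Section~\ref{sec:lower} contains the lower bounds and the tight result for equal weights.

\section{The semidefinite programming relaxation}\label{sec:sdp}
\subsection{The dual program}
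For uniform Smith ratios, the program \emph{(SDP-SR)} of \cite{Kas} reads as follows. Its variables are reals $y_j$ and vectors $v_0,v_{ij}$ in a finite-dimensional inner product space.
\begin{align}
\max\ \sum_{j\in N}y_j&-\tfrac12\|v_0\|^2\nonumber\\
y_j&\le\sum_{e\in i}\delta_ew_j^2-\tfrac12\|v_{ij}\|^2+\langle v_0,v_{ij}\rangle&&\forall j\in N,\ i\in\mathcal S_j\label{eq:d1}\\
\langle v_{ij},v_{i'k}\rangle&\le\sum_{e\in i\cap i'}\delta_ew_jw_k&&\forall(i,j)\ne(i',k).\label{eq:d2}
\end{align}
Every feasible solution has value at most $\OPT$. To check this, take an optimal profile $s^*$ and let $v_j$ be the vector of player $j$ and strategy $s_j^*$. By \eqref{eq:d1}, the value is at most
\[
\sum_j\sum_{e\in s_j^*}\delta_ew_j^2+\sum_{j<k}\langle v_j,v_k\rangle-\frac12\Big\|v_0-\sum_jv_j\Big\|^2 ,
\]
and by \eqref{eq:d2} this is at most $\sum_e\delta_eK(N_e(s^*))$.

\subsection{High-level view of the approach}
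In \cite{Kas}, the policy is given and the vectors are fitted to it. We choose the vectors first. Constraint \eqref{eq:d1} then says how much a player may be charged for joining a resource, and we look for a policy that respects these caps.

Consider a resource with $\delta_e=1$ and user set $A$, and constants $\lambda>0$ and $0<\mu<1$. To obtain the ratio $\lambda/(1-\mu)$, we can afford to give $v_0$ the coordinate
\[
u(A):=\sqrt{2\mu K(A)/\lambda}.
\]
For a player of weight $w$, every coordinate $v\in[0,w]$ is compatible with \eqref{eq:d2}. The best choice for \eqref{eq:d1} is the truncated value $v=\min\{w,u(A)\}$. This gives the cap
\begin{equation}\label{eq:cap}
g(w,A):=\lambda\max_{0\le v\le w}\Big(w^2-\frac{v^2}2+u(A)\,v\Big)=
\begin{cases}
\lambda w^2+\mu K(A)&\text{if }\lambda w^2\ge2\mu K(A),\\[2pt]
\frac\lambda2w^2+w\sqrt{2\lambda\mu K(A)}&\text{otherwise.}
\end{cases}
\end{equation}
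The first expression shows that $g(w,A)$ is nondecreasing in $A$. A truncation of this type appears in Kashaev's proof of the Kawaguchi--Kyan bound for identical machines \cite[Appendix~A]{Kas}. What is new here is its use to define a policy, and the proof that a random order can meet all the caps at once.

\section{Congestion games with the Capped policy}\label{sec:capped}
In this section we fix
\[
\lambda=\frac{338}{275},\qquad\mu=\frac3{11}=\frac{75}{275},\qquad\kappa:=2\lambda\mu=\frac{2028}{3025}\approx0.67041 .
\]
These constants satisfy $\lambda/(1-\mu)=1.69$ and $\sqrt{\kappa/3}=130/275$.

\subsection{The caps cover the cost of a resource}
The main step is to show that the caps of a set of players add up to at least its cost.

\begin{lemma}\label{lem:cover}
Every finite set $S$ of players satisfies $\sum_{j\in S}g(w_j,S-j)\ge K(S)$.
\end{lemma}
\begin{proof}
Since $\lambda>1$, we may assume $|S|\ge2$. Number the players so that $w_1\ge w_2\ge\cdots$. Write $a=w_1$, $b=w_2$, $g_j=g(w_j,S-j)$ and $\Delta=\sum_jg_j-K(S)$. Call $j$ \emph{large} if $\lambda w_j^2\ge2\mu K(S-j)$, and \emph{small} otherwise. Every player $j\ge3$ is small, because $K(S-j)\ge a^2+ab+b^2\ge3w_j^2$ and $\lambda<6\mu$. The claim is homogeneous in the weights, so we may rescale them in each step.

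\medskip\noindent\emph{Step 1: the claim holds if $K(S)\le\kappa L(S)^2$.}
Scale so that $L(S)=1$, and put $y=K(S)\in[1/2,\kappa]$. Let $t\in(0,y)$ solve $\lambda t^2=2\mu(y-t)$. By \eqref{eq:remove} and \eqref{eq:cap}, we have $g_j=w_j\,r(w_j)$ for the continuous function
\[
r(w)=\begin{cases}\lambda w/2+\sqrt{\kappa(y-w)}&\text{if }0\le w\le t,\\ \lambda w+\mu y/w-\mu&\text{if }w\ge t.\end{cases}
\]
For $w\ge t$, the AM--GM inequality gives $r(w)\ge\sqrt{2\kappa y}-\mu$. This is at least $y$. Indeed, $\sqrt{2\kappa y}-\mu-y$ is concave in $y$, and it is positive at $y=1/2$ and at $y=\kappa$, since
\[
\sqrt\kappa>0.81>\mu+1/2\qquad\text{and}\qquad(\sqrt2-1)\kappa>0.277>\mu .
\]
On $[0,t]$ the function $r$ is concave, with $r(0)=\sqrt{\kappa y}\ge y$ and $r(t)\ge y$. Hence $r\ge y$ everywhere, and $\sum_jg_j\ge y\sum_jw_j=K(S)$.

\medskip\noindent\emph{Step 2: if $K(S)>\kappa L(S)^2$, then player $1$ is large.}
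Scale so that $L(S)=1$. Then $Q:=Q(S)>2\kappa-1>0.3408$. Suppose that player $1$ is small, which by \eqref{eq:remove} means
\begin{equation}\label{eq:small}
338a^2<75\,(1+Q-2a).
\end{equation}
Since $Q\le a$, we get $a>1/3$, and \eqref{eq:small} gives $338a^2<75(1-a)$, so $a<1/2$. The weight vector is then majorized by $(a,a,1-2a,0,\dots,0)$, and so
\[
Q\le2a^2+(1-2a)^2=\tfrac13+6\big(a-\tfrac13\big)^2 .
\]
Substituting in \eqref{eq:small} yields $112a^2-450a+150>0$. This polynomial is decreasing on $[0,1/2]$ and negative at $0.368$. Thus $a<0.368$ and $Q<1/3+6\cdot0.035^2<0.3407$, a contradiction.

\medskip
From now on we may assume that player $1$ is large. Put $R=\sum_{j\ge3}w_j$ and $q=\sum_{j\ge3}w_j^2$, so that $q\le\min\{R^2,bR\}$. We have
\begin{align*}
K(S)&=a^2+ab+b^2+(a+b)R+(R^2+q)/2,\\
K(S-1)&=b^2+bR+(R^2+q)/2,\\
K(S-2)&=a^2+aR+(R^2+q)/2 .
\end{align*}
For $j\ge3$ we have $2K(S-j)\ge(a+b+R-w_j)^2+a^2+b^2$. Cauchy--Schwarz with the vector $(2,1,1)$ gives
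$\sqrt{3K(S-j)}\ge\frac32(a+b)+R-w_j$.
These players are small, so $275g_j=169w_j^2+130w_j\sqrt{3K(S-j)}$. Summing over them,
\begin{equation}\label{eq:rest}
275\sum_{j\ge3}g_j\ \ge\ 195(a+b)R+130R^2+39q .
\end{equation}

\medskip\noindent\emph{Step 3: players $1$ and $2$ are large.}
Let $m=(a+b)/2$. We use \eqref{eq:cap} and \eqref{eq:rest}, and then $a^2+b^2\ge2m^2$, $ab\le m^2$ and $q\le R^2$:
\begin{align*}
275\Delta&\ge138(a^2+b^2)-275ab-5(a+b)R+67.5R^2-23.5q\\
&\ge m^2-10mR+44R^2=(m-5R)^2+19R^2\ \ge\ 0 .
\end{align*}

\medskip\noindent\emph{Step 4: player $1$ is large and player $2$ is small.}
Scale so that $b=1$, and write $H=a^2+aR+(R^2+q)/2$. Since player $2$ is small, $H>\lambda/(2\mu)>9/4$. By \eqref{eq:cap}, \eqref{eq:rest} and $130\sqrt3>225$,
\[
275\Delta\ \ge\ F:=63a^2-275a-31-80aR-5R+30R^2-61q+225\sqrt H .
\]
Regard $H$ and $F$ as functions of the real variables $a,R,q$. Increasing $q$ preserves $H>9/4$ and decreases $F$, since $\partial F/\partial q=-61+225/(4\sqrt H)<0$. It therefore suffices to prove $F\ge0$ for $q=\min\{R^2,R\}$.

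As $2H=(a+R)^2+a^2+q$, Cauchy--Schwarz with the vector $(3,2,1)$ gives $\sqrt{28H}\ge5a+3R+\sqrt q$. Since $225/\sqrt{28}>42.5$, we obtain
\[
F\ \ge\ h(a)-31+122.5R+30R^2-61q+42.5\sqrt q,\qquad\text{where }h(a):=63a^2-(63+80R)a .
\]
Minimizing over $a$ shows that $h(a)\ge-(63+80R)^2/252\ge-15.75-40R-25.4R^2$. There are three ranges.
\begin{itemize}
\item If $R\ge1$, then $q=R$ and $\sqrt q\ge1$. Hence $F\ge-4.25+21.5R+4.6R^2>0$.
\item If $1/2\le R\le1$, then $q=R^2$ and $F\ge-46.75+125R-56.4R^2$. This concave function is positive at both ends of the range.
\item If $R\le1/2$, then $q=R^2$ and $9/4<H\le(a+R)^2$, so $a\ge3/2-R\ge1$. In this range $h$ is increasing on $[1,\infty)$. Thus
\[
F\ge h(3/2-R)-31+165R-31R^2=16.25-81R+112R^2,
\]
which is positive because $81^2=6561<7280=4\cdot16.25\cdot112$.\qedhere
\end{itemize}
\end{proof}

\subsection{The policy}
For an order $\pi$ of $S$, let $f_j(\pi)$ be $w_j$ times the total weight of $j$ and its predecessors. The weighted completion time of $j$ on resource $e$ is then $\delta_ef_j(\pi)$. The next lemma follows from Lemma~\ref{lem:cover} by the standard greedy argument for the polyhedra of \cite{Sha,Que}.

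\begin{lemma}\label{lem:order}
For every finite set $S$ of players, there is a distribution over the orders of $S$ such that $\E[f_j(\pi)]\le g(w_j,S-j)$ for all $j\in S$.
\end{lemma}
\begin{proof}
By the minimax theorem, it suffices to find, for each $z\in\mathbb R_{\ge0}^S$, an order $\pi$ with $\sum_jz_jf_j(\pi)\le\sum_jz_j\,g(w_j,S-j)$. Sort the players by nonincreasing $z_j$. Each set $T_\theta=\{j:z_j>\theta\}$ is a prefix of this order. By Lemma~\ref{lem:cover} and the monotonicity of $g$,
\[
\sum_{j\in T_\theta}f_j(\pi)=K(T_\theta)\le\sum_{j\in T_\theta}g(w_j,T_\theta-j)\le\sum_{j\in T_\theta}g(w_j,S-j).
\]
Integrating over $\theta\ge0$ gives the required inequality.
\end{proof}

The \emph{Capped} policy draws the order of the users of a resource from the distribution of smallest Euclidean norm among those in Lemma~\ref{lem:order}. This distribution is unique. The constraints of the lemma are invariant under renaming the players and rescaling the weights, so \emph{Capped} is regular. The analysis below holds for any distribution that meets the caps.

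\subsection{The coordination ratio}
\begin{theorem}\label{thm:main}
Consider a congestion game with uniform Smith ratios under the Capped policy. For every coarse-correlated equilibrium $\sigma$, (SDP-SR) has a feasible solution of value $\E_{s\sim\sigma}[C(s)]/1.69$. Hence the coordination ratio of Capped on these games is at most $1.69$.
\end{theorem}
\begin{remark}
By Theorem~\ref{thm:tree}, no regular policy can lower this bound by $0.007$, even in scheduling games.
\end{remark}
\begin{proof}
All expectations are over $s\sim\sigma$. Our vectors are real functions on $\operatorname{supp}(\sigma)\times E$, with the inner product $\langle v,v'\rangle=\E\sum_e\delta_e\,v(s,e)\,v'(s,e)$. We use the following fitting:
\begin{itemize}
\item $v_0(s,e):=u(N_e(s))$,
\item $v_{ij}(s,e):=\min\{w_j,u(N_e(s))\}\,\mathbf 1_{\{e\in i\}}$ for all $j\in N$ and $i\in\mathcal S_j$,
\item $y_j:=\E[w_jC_j(s)]/\lambda$ for all $j\in N$.
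\end{itemize}
The constraints \eqref{eq:d2} hold because $0\le v_{ij}(s,e)\le w_j\mathbf 1_{\{e\in i\}}$. By \eqref{eq:cap}, $\lambda$ times the right-hand side of \eqref{eq:d1} equals
\[
\E\sum_{e\in i}\delta_e\,g(w_j,N_e(s))\ \ge\ \E\sum_{e\in i}\delta_e\,g(w_j,N_e(s)\setminus\{j\})\ \ge\ \E[w_jC_j(s_{-j},i)]\ \ge\ \lambda y_j .
\]
The three inequalities use the monotonicity of $g$, Lemma~\ref{lem:order} and \eqref{eq:cce}, in that order. So the solution is feasible.

Since \emph{Capped} is a random-order policy, $C(s)=\sum_e\delta_eK(N_e(s))$. Therefore $\|v_0\|^2=(2\mu/\lambda)\,\E[C(s)]$, and
\[
\sum_jy_j-\frac12\|v_0\|^2=\frac{1-\mu}{\lambda}\,\E[C(s)]=\frac{\E[C(s)]}{1.69}.\qedhere
\]
\end{proof}

\section{Lower bounds for classes of policies}\label{sec:lower}
\subsection{Regular policies}\label{sec:tree}
Fix a regular policy. Let $f(w;A)$ be the expected weighted completion time of a job of weight $w$ that shares a machine of Smith ratio $1$ with other jobs whose weights form the multiset $A$. A \emph{pattern} is a triple $P=(A,w,k)$ with $A$ nonempty, $w>0$ and $k$ a positive integer. It describes a machine that holds $A$ in equilibrium and is the alternative of $k$ jobs of weight $w$. Its equilibrium cost, deviation cost and alternative cost are
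\[
K_P=K(A),\qquad D_P=k\,f(w;A),\qquad O_P=\frac{k(k+1)}2\,w^2 .
\]

\begin{lemma}\label{lem:tree}
Suppose that finitely many patterns $P$ and numbers $z_P>0$ satisfy $\sum_Pz_PK_P=\sum_Pz_PD_P$. Then the coordination ratio of the policy on scheduling games with uniform Smith ratios is at least $\sum_Pz_PD_P/\sum_Pz_PO_P$.
\end{lemma}
\begin{proof}
Fix an integer $T\ge1$ and a rational probability vector $(\tau_P)$. We build generations $0,\dots,T$ of jobs. Each job may use two machines, its \emph{home} and its \emph{alternative}. The cost of a job means its expected weighted completion time when all jobs are at home. Generation $0$ consists of $M$ jobs of weight $1$, each with its own home of Smith ratio $1$. We choose $M$ so that all the divisions below are exact.

Given generation $t<T$, partition it into classes of equal weight and equal cost. In a class with weight $\omega$ and cost $c$, assign a fraction $\tau_P$ of the jobs to each pattern $P=(A,w,k)$, and split these jobs into groups of $k$. Put $\eta=\omega/w$. Each group receives a new machine as its common alternative, with Smith ratio
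\[
\delta=\frac{c}{\eta^2f(w;A)} .
\]
This machine is the home of new jobs of generation $t+1$, with weights $\eta A$. By regularity, a member of the group who moves there pays exactly $c$. The new jobs have total cost $kc\,K_P/D_P$, while the group alone on this machine would have total cost $kc\,O_P/D_P$. Finally, each job of generation $T$ receives a private empty alternative on which it would pay its current cost.

The profile with all jobs at home is a pure Nash equilibrium. Let $\theta=\sum_P\tau_PK_P/D_P$ and $o=\sum_P\tau_PO_P/D_P$. Generation $t$ has total cost $M\theta^t$. If all jobs use their alternatives, generation $t<T$ costs $oM\theta^t$ and generation $T$ costs $M\theta^T$. The coordination ratio is thus at least
\[
\frac{\sum_{t=0}^T\theta^t}{o\sum_{t=0}^{T-1}\theta^t+\theta^T}.
\]
By continuity, this bound holds for every real probability vector $\tau$. Taking $\tau_P$ proportional to $z_PD_P$ gives $\theta=1$ and $o=\sum_Pz_PO_P/\sum_Pz_PD_P$. Letting $T\to\infty$ completes the proof.
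\end{proof}

We now choose patterns whose total deviation cost is the same for every regular policy.

\begin{theorem}\label{thm:tree}
Every regular random-order policy has coordination ratio at least $(5+\sqrt3)/4$, even for pure equilibria of scheduling games with uniform Smith ratios.
\end{theorem}
\begin{proof}
For $x>0$, take the following three patterns. In the last one, $f(1;\{1\})=3/2$ by symmetry.
\[
\begin{array}{c|cccc}
P&z_P&K_P&D_P&O_P\\ \hline
(\{1,x\},1,1)&2&1+x+x^2&f(1;\{1,x\})&1\\
(\{1,1\},x,3)&1/3&3&3f(x;\{1,1\})&6x^2\\
(\{1\},1,1)&2x^2&1&3/2&1
\end{array}
\]
On a machine with weights $\{1,1,x\}$ the three costs add up to $K(\{1,1,x\})$, so
\[
2f(1;\{1,x\})+f(x;\{1,1\})=3+2x+x^2 .
\]
It follows that $\sum_Pz_PD_P=3+2x+4x^2=\sum_Pz_PK_P$. Also $\sum_Pz_PO_P=2+4x^2$. Lemma~\ref{lem:tree} gives the lower bound $(3+2x+4x^2)/(2+4x^2)$, which equals $(5+\sqrt3)/4$ at $x=(\sqrt3-1)/2$.
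\end{proof}

\begin{remark}
Lemma~\ref{lem:tree} also shows that the bound of $2$ is tight for \emph{Rand}. Use one pattern, where $A$ consists of $n$ unit weights, $k=1$, and $w>0$ solves $w^2+wn/2=n(n+1)/2$. Then $w/n\to1/2$, so $D_P/O_P=1+n/(2w)\to2$.
\end{remark}

\subsection{Arbitrary strongly local policies}\label{sec:all}
We next allow the policy to use identities, preemption and idle time.

\begin{theorem}\label{thm:all}
Every strongly local policy common to all resources has coordination ratio at least $2-1/\sqrt7$, even for pure equilibria of congestion games in which all weights and processing times equal $1$. For a random-order policy, the bound is $5/3$.
\end{theorem}
\begin{proof}
Let $c_j(A)$ be the expected completion time of $j$ on a resource with user set $A\ni j$. Suppose that every pure equilibrium of every such game costs at most $\rho\cdot\OPT$.

Take $n$ players. For every pair $(A,B)$ of disjoint sets of players, create $z_{A,B}\ge1$ resources. The first strategy of $j$ consists of the resources with $j\in A$, and the second of those with $j\in B$. The profile of first strategies is an equilibrium if
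\begin{equation}\label{eq:nash}
\sum_{(A,B):\,j\in A}z_{A,B}\,c_j(A)\ \le\sum_{(A,B):\,j\in B}z_{A,B}\,c_j(A+j)\qquad\forall j .
\end{equation}
Comparing with the profile of second strategies, we see that \eqref{eq:nash} implies
\[
\sum_{(A,B)}z_{A,B}\Big(\sum_{j\in A}c_j(A)-\rho K(B)\Big)\le0 .
\]
This implication extends to all real $z\ge0$. Indeed, slightly increasing each $z_{\emptyset,\{j\}}$ makes \eqref{eq:nash} strict, after which $z$ can be approximated by a positive rational vector and scaled to an integral one. By Farkas' lemma, there are multipliers $\nu_j\ge0$ such that
\begin{equation}\label{eq:farkas}
\sum_{j\in B}\nu_j\,c_j(A+j)\le\rho K(B)+\sum_{j\in A}(\nu_j-1)\,c_j(A)\qquad\text{for all disjoint }A,B .
\end{equation}
The pairs $(\{j\},\emptyset)$ and $(\emptyset,\{j\})$ show that $1\le\nu_j\le\rho$.

Fix $\varepsilon\in(0,1)$. If $n$ is large enough, three players have their multipliers in an interval $[\nu,\nu+\varepsilon]$ with $\nu\ge1$. Let $\ell_k$ be the average of $c_j(S)$ over the $k$-subsets $S$ of these three players and over $j\in S$. Then $\ell_k\ge(k+1)/2$, with equality for a random-order policy. Put
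\[
\alpha=\frac\rho\nu,\qquad\beta=\frac{\nu+\varepsilon-1}{\nu}\in(0,1),\qquad\rho'=\frac{\rho}{1-\varepsilon}=\frac{\alpha}{1-\beta}.
\]
For $k=0,1,2$, average \eqref{eq:farkas} over the pairs with $|A|=k$ and $|B|=1$ among the three players. This gives
\[
\ell_1\le\alpha,\qquad\ell_2\le\alpha+\beta\ell_1,\qquad\ell_3\le\alpha+2\beta\ell_2 .
\]
For a random-order policy, the last two inequalities read $3/2\le\alpha+\beta$ and $2\le\alpha+3\beta$. Twice the first plus the second is $5\le3\alpha+5\beta$, so $\rho'\ge5/3$.

For a general policy, substituting each inequality into the next gives
\[
\frac32\le\alpha(1+\beta)=\rho'(1-\beta^2),\qquad 2\le\alpha(1+2\beta+2\beta^2)=\rho'(1+\beta-2\beta^3).
\]
At $\beta_0=(\sqrt7-1)/6$, both lower bounds on $\rho'$ equal $2-1/\sqrt7$. The first increases with $\beta$. The second decreases on $[0,\beta_0]$, since $\beta_0<1/\sqrt6$. Hence $\rho'\ge2-1/\sqrt7$ for every $\beta$. Letting $\varepsilon\to0$ proves both claims.
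\end{proof}

\subsection{A matching policy for equal weights}
The last proof suggests how to attain its bound. Let $\alpha_0=(5-\sqrt7)/2\approx1.177$ and $\beta_0=(\sqrt7-1)/6$, so that
\[
\alpha_0(1+\beta_0)=\frac32,\qquad\alpha_0+3\beta_0=2,\qquad\frac{\alpha_0}{1-\beta_0}=2-\frac1{\sqrt7}.
\]
The \emph{Hold} policy runs two or more jobs back to back in a uniformly random order. A job that is alone on its resource is delayed, and completes at $\alpha_0$ times its processing time.

\begin{theorem}\label{thm:equal}
In congestion games with uniform Smith ratios and equal weights, Hold has coordination ratio exactly $2-1/\sqrt7$. This is optimal among strongly local policies common to all resources.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:all}, only the upper bound is needed. Scale the weights to $1$. Each of $n$ users of $e$ has expected completion time $\delta_e\ell_n$, where $\ell_1=\alpha_0$ and $\ell_n=(n+1)/2$ for $n\ge2$. Set $\ell_0=0$. We claim that for all integers $k,n\ge0$,
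\begin{equation}\label{eq:smooth}
k\,\ell_{n+1}\le\alpha_0\,\frac{k(k+1)}2+\beta_0\,n\,\ell_n .
\end{equation}
This is clear if $k=0$ or $n=0$, and it is an equality for $k=n=1$. In the other cases it suffices to show that
\[
\beta_0n(n+1)+\alpha_0k(k+1)-k(n+2)\ge0 .
\]
For $k=1$, the left-hand side vanishes at $n=2$ and increases along the integers $n\ge2$, as $6\beta_0>1$. For $k\ge2$, its discriminant as a quadratic in $n$ is
\[
(1-4\alpha_0\beta_0)k^2+(12\beta_0^2-2\beta_0)k+\beta_0^2<-0.29k^2+0.36k+0.08<0 .
\]
This proves \eqref{eq:smooth}. Now let $s^*$ be an optimal profile. Since $\ell_n$ increases with $n$, every profile $s$ satisfies
\[
\sum_jC_j(s_{-j},s^*_j)\le\sum_e\delta_e\,|N_e(s^*)|\,\ell_{|N_e(s)|+1}\le\alpha_0\OPT+\beta_0C(s).
\]
Taking expectations and applying \eqref{eq:cce} gives $\E[C(s)]\le\frac{\alpha_0}{1-\beta_0}\OPT$.
\end{proof}

\section{Concluding remarks}
Choosing the dual vectors before the policy lowers the coordination ratio for uniform Smith ratios from $2$ to $1.69$, and leaves a gap below $0.007$ for regular policies. For equal weights, delays strictly help: \emph{Hold} beats every random-order policy. It remains open how much they help for arbitrary weights.

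The main open question is whether a ratio close to $1.69$ is possible for arbitrary Smith ratios. Our argument relies on the fact that reordering a resource moves weighted cost between players without changing the total. With different Smith ratios this fails, and Lemma~\ref{lem:cover} no longer suffices to produce a schedule that meets the caps.

\end{document}
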